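\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\range}{\operatorname{Im}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\title{The optimal ratio of second-order cone approximations\\ of semidefinite packing problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
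A semidefinite packing problem whose objective matrix has rank one is known to reduce to a second-order cone program (SOCP). We determine what remains of this reduction when the rank is $r$. An explicit SOCP of polynomial size approximates every such problem within a factor $\sqrt r$. For every $\gamma>0$, the factor $r^{1/2-\gamma}$ requires size $\exp(r^{\Omega(1)})$, on an explicit instance with polynomially many constraints. Both results extend to the design of experiments for $r$ parameters of interest. For every unitarily invariant norm of the covariance matrix, we give a formula for the best ratio of a polynomial-size SOCP, up to a factor $r^{o(1)}$. For Kiefer's criterion $\Phi_{-q}$, $1\le q\le\infty$, this ratio is $r^{(1-1/q)/2+o(1)}$.
\end{abstract}

\paragraph{Keywords}
Semidefinite packing problem, SOCP, Extended formulations, Nonnegative rank, Optimal experimental design.

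\section{Introduction}

Let $C,M_1,\ldots,M_l$ be positive semidefinite $n\times n$ matrices and let $b\in\R_+^l$. The \emph{semidefinite packing problem} with these data is
\begin{equation}\tag{P}\label{P}
\max\ \langle C,X\rangle\qquad\textrm{s.t.}\qquad \langle M_i,X\rangle\le b_i\quad(i\in[l]),\qquad X\succeq0 .
\end{equation}
With $M(\mu):=\sum_i\mu_iM_i$, its dual is
\begin{equation}\tag{D}\label{D}
\inf\ b^T\mu\qquad\textrm{s.t.}\qquad \mu\in\cD:=\{\mu\ge0:\ M(\mu)\succeq C\}.
\end{equation}
We assume that $C\ne0$ and $\range C\subset\range\sum_iM_i$, so that both problems have the same finite value $\val(b)$. We fix factorizations $M_i=A_i^TA_i$, where $A_i$ has at most $n$ rows, and $C=KK^T$, where $K$ has $r=\operatorname{rank}C$ columns. The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ stand for the Euclidean, operator and Frobenius norms, and $M^\dagger$ is the Moore--Penrose inverse.

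This class of problems is due to Iyengar, Phillips and Stein~\cite{IPS}. Sagnol~\cite{Sag} proved that~\eqref{P} has a solution of rank at most $r$, and deduced that it reduces to an SOCP when $r=1$. The reduction makes large $c$- and $A$-optimal design problems tractable. It does not cover $E$-optimal design, where $r$ is the number of parameters of interest. This raises the question of how well a small SOCP can approximate a packing problem of rank $r$.

We show that the answer is $\sqrt r$: this ratio is attained (Theorem~\ref{th:upper}), and its exponent cannot be lowered (Theorem~\ref{th:lower}). Section~\ref{sec:main} states these results and their meaning for experimental design. Section~\ref{sec:ext} gives the optimal ratio for an arbitrary unitarily invariant norm (Theorem~\ref{th:norm}). The proofs are in Section~\ref{sec:proofs}, except for two lemmas that are proved in the appendices.

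\paragraph{Related work}
Exact SOCP formulations are known for $c$-, $A$- and $D$-optimal design, among others~\cite{Sag,Sag2,SH}. The $A$-optimal formulation approximates~\eqref{P} within a factor $r$, and we know of no better guarantee in terms of $r$. Exact formulations of general semidefinite constraints are excluded by a theorem of Fawzi~\cite{Faw1} on $3\times3$ matrices.

Lower bounds for approximations of the whole semidefinite cone are proved in~\cite{Faw2,SP}. They do not apply to a fixed set of polynomially many $M_i$. Braun, Fiorini, Pokutta and Steurer~\cite{BFPS}, whose notion of approximate formulation we use, found a spectrahedron that small linear programs cannot approximate within a polynomial factor; see also~\cite{BM}. That result is not about packing problems or the rank of the objective. The recent exponential bounds of~\cite{KL,PP} hold for semidefinite formulations as well, so they cannot separate a semidefinite program from SOCPs.

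Our upper bound uses scaled diagonal dominance, a standard source of SOCP relaxations~\cite{AM}. The passage through the Frobenius norm resembles the proof of the Kadets--Snobar theorem. Our lower bound follows the approach of Yannakakis~\cite{Yan} and the lifting method of G\"o\"os et al.~\cite{GLMWZ} and Kothari, Meka and Raghavendra~\cite{KMR}. Lifting every variable would raise the rank to a large power and lose the exponent. We therefore lift only auxiliary variables, and must control the correlations between the unlifted data separately. The construction that achieves this borrows the iterated rounding of Lyubarskii and Vershynin~\cite{LV} and the masking idea of Ishai, Sahai and Wagner~\cite{ISW}.

\section{Main result and consequences}\label{sec:main}

\subsection{The main result}

A set $\cQ\subset\R^l$ has a \emph{lift of size $s$} if $\cQ=\{\mu:\exists z\in\mathcal K,\ E\mu+Fz=g\}$, where $\mathcal K$ is a product of second-order cones of total dimension $s$. The half-line is a cone of dimension one, so linear programs are included. Equations and free auxiliary variables are not counted.

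For $\rho\ge1$, we call such a set a \emph{$\rho$-formulation} of $\cD$ of size $s$ if
\[
\cD\subset\cQ\quad\textrm{and}\quad\rho\,\cQ\subset\cD .
\]
Minimizing $b^T\mu$ over $\cQ$ is then an SOCP that gives $\val(b)$ within a factor $\rho$, for every $b\ge0$. The lift may depend on $C$ and the $M_i$ in any way.

For a symmetric matrix $G$, let $\cT(G)$ be the set of $\mu$ for which there are matrices $Y_{ij}$ and scalars $d_{ij}\ge0$ $(i,j\in[l])$ such that
\begin{equation}\label{eq:T}
\sum_{i,j}A_i^TY_{ij}A_j=G,\qquad \|Y_{ij}\|_F^2\le d_{ij}d_{ji},\qquad \sum_jd_{ij}\le\mu_i .
\end{equation}
This is a lift of size $O(l^2n^2)$.

\begin{theorem}\label{th:upper}
If $\operatorname{rank}C=r$, then $\sqrt r\,\cD\subset\cT(C)\subset\cD$. Thus $r^{-1/2}\cT(C)$ is a $\sqrt r$-formulation of $\cD$, and
\[
\val(b)\le\inf_{\mu\in\cT(C)}b^T\mu\le\sqrt r\,\val(b)\qquad\textrm{for all }b\ge0 .
\]
\end{theorem}

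For $r=1$ the formulation is exact, in agreement with~\cite{Sag}. The matching lower bound holds on a single family of instances. In the \emph{weighing instance} $(n,r)$, the $M_i$ are the matrices $aa^T$, where $a\in\{0,\pm1\}^n$ has between one and four nonzero entries, and $K$ consists of the first $r$ columns of the identity matrix. Note that $l\le(2n+1)^4$.

\begin{theorem}\label{th:lower}
For every $\gamma\in(0,1/2)$ there are $c,\delta>0$ with the following property. If $r$ is large enough and $n\ge r^c$, then every $r^{1/2-\gamma}$-formulation of $\cD$ for the weighing instance $(n,r)$ has size at least $\exp(r^\delta)$.
\end{theorem}

This bound is unconditional. It concerns formulations rather than algorithms, since~\eqref{P} itself is a semidefinite program of polynomial size.

\subsection{Application to the optimal design of experiments}

Suppose that experiment $i$ observes $A_i\theta$ with unit noise and receives the weight $w_i$. If $\range K\subset\range M(w)$, the best linear unbiased estimator of $K^T\theta$ has the positive definite covariance matrix
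\[
S(w):=K^TM(w)^\dagger K .
\]
The weighing instance describes a chemical balance that takes at most four of $n$ objects at a time, when $r$ of the objects are of interest.

Given a unitarily invariant norm $\Psi$ on $r\times r$ matrices, let
\[
\cD_\Psi:=\{\mu\ge0:\ \range K\subset\range M(\mu),\ \Psi(S(\mu))\le1\}.
\]
Consider the minimization of $\Psi(S(w))$ under resource constraints $Pw\le d$. As in~\cite{Sag}, the substitution $\mu=tw$ turns it into the minimization of $t$ subject to $\mu\in\cD_\Psi$ and $P\mu\le td$. A $\rho$-formulation of $\cD_\Psi$, defined as for $\cD$, therefore gives an SOCP that returns designs of efficiency at least $1/\rho$, whatever the resource constraints.

Kiefer's criterion $\Phi_{-q}$, $1\le q\le\infty$, corresponds to the Schatten $q$-norm~\cite{Puk}. The case $q=1$ is $A$-optimality. The case $q=\infty$ is $E$-optimality, for which $\cD_\Psi=\cD$. The next result, a special case of Theorem~\ref{th:norm}, gives the optimal exponent along the whole scale.

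\begin{corollary}\label{cor:kiefer}
Let $\Psi$ be the Schatten $q$-norm and $\eta=\frac12(1-\frac1q)$. Then $\cD_\Psi$ always has an $O(r^{\eta}\log^3(2r))$-formulation of polynomial size. For $0<\gamma<\eta$, there are weighing instances with $n=r^{O(1)}$ on which every $r^{\eta-\gamma}$-formulation has size $\exp(r^{\Omega(1)})$.
\end{corollary}

The hard instances have polynomially many nuisance parameters. We do not determine the optimal exponents under the restriction $n=r$.

\section{Extension to unitarily invariant norms}\label{sec:ext}

Let $\varphi(k)$ be the value of $\Psi$ on an orthogonal projection of rank $k$, and set
\[
R(\Psi):=\max_{1\le k\le\sqrt r}\ \frac{k\,\varphi(k)}{\varphi(k^2)} ,
\]
where $k$ is an integer. This number is the optimal ratio, up to a factor $r^{o(1)}$.

\begin{theorem}\label{th:norm}
\begin{itemize}
\item[(i)] For all data and every $\Psi$, the set $\cD_\Psi$ has a $\rho$-formulation of size $O(l^2n^2\log(2r))$ with $\rho=4(1+\log_4r)^3R(\Psi)$.
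\item[(ii)] For every $\gamma>0$ there are $c,\delta>0$ such that the following holds for all large $r$, all $n\ge r^c$ and every $\Psi$. On the weighing instance $(n,r)$, every $\rho$-formulation of $\cD_\Psi$ with $1\le\rho\le r^{-\gamma}R(\Psi)$ has size at least $\exp(r^\delta)$.
\end{itemize}
\end{theorem}

For the Schatten $q$-norm we have $\varphi(k)=k^{1/q}$ and $R(\Psi)=\lfloor\sqrt r\rfloor^{1-1/q}$. Theorem~\ref{th:lower} and Corollary~\ref{cor:kiefer} follow, by applying (ii) with $\gamma/2$. As another example, if $\Psi(S)$ is the sum of the $j$ largest eigenvalues of $S$, then $R(\Psi)$ has order $\min(\sqrt r,\,r/j)$.

\section{Proofs of the theorems}\label{sec:proofs}

We use two standard facts. First, $\Psi$ is monotone on positive semidefinite matrices, and $\varphi$ is nondecreasing and subadditive. Second, by the Schur complement lemma, for $\mu\ge0$ and $\Sigma\succ0$,
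\begin{equation}\label{eq:schur}
M(\mu)\succeq K\Sigma^{-1}K^T\iff \range K\subset\range M(\mu)\ \textrm{ and }\ S(\mu)\preceq\Sigma .
\end{equation}

\subsection{The upper bounds}

\begin{lemma}\label{lem:sdd}
Let $\mu\ge0$ and $M=M(\mu)$.
\begin{itemize}
\item[(i)] If $\mu\in\cT(G)$, then $-M\preceq G\preceq M$.
\item[(ii)] If $\range G\subset\range M$ and $\tr\big((M^\dagger G)^2\big)\le1$, then $\mu\in\cT(G)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), the constraints~\eqref{eq:T} give, for every vector $u$,
\[
|u^TGu|\le\sum_{i,j}\sqrt{d_{ij}d_{ji}}\,|A_iu|\,|A_ju|\le\sum_{i,j}d_{ij}|A_iu|^2\le u^TMu .
\]
For (ii), let $Z=M^\dagger GM^\dagger$ and $Y_{ij}=\mu_i\mu_jA_iZA_j^T$. Then $\sum A_i^TY_{ij}A_j=MZM=G$. The matrix $\Gamma$ with entries $\Gamma_{ij}=\sqrt{\mu_i\mu_j}\,\|A_iZA_j^T\|_F$ is symmetric and nonnegative, and
\[
\|\Gamma\|^2\le\|\Gamma\|_F^2=\tr(MZMZ)=\tr\big((M^\dagger G)^2\big)\le1 .
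\]
The Perron vectors of its irreducible blocks form a vector $\omega>0$ with $\Gamma\omega\le\omega$. The numbers $d_{ij}=\mu_i\Gamma_{ij}\omega_j/\omega_i$ satisfy~\eqref{eq:T}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Lemma~\ref{lem:sdd}(i) gives $\cT(C)\subset\cD$. If $\mu\in\cD$, then $S(\mu)\preceq I_r$ by~\eqref{eq:schur}, so $\tr((M(\mu)^\dagger C)^2)=\|S(\mu)\|_F^2\le r$. Hence Lemma~\ref{lem:sdd}(ii) applies to $\sqrt r\,\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:norm}(i)]
Let $k$ range over the $B=1+\lfloor\log_4r\rfloor$ powers of two with $k^2\le r$, and put $\tau_k=2k/\varphi(k^2)$. Let $\cQ$ be the set of $\mu\ge0$ for which there are symmetric $r\times r$ matrices $P_k$ with $\sum_kP_k=I$, matrices $Z_{k,i}$ and scalars $t_{k,i}\ge0$ such that, for all $k$,
\[
\tau_k\mu\in\cT(KP_kK^T),\qquad\sum_iA_i^TZ_{k,i}=KP_k,\qquad\|Z_{k,i}\|_F^2\le\mu_it_{k,i},\qquad\sum_it_{k,i}\le2k\tau_k .
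\]
This is a lift of the announced size, because $G$ enters~\eqref{eq:T} linearly.

Write $M=M(\mu)$ and $S=S(\mu)$. The last three constraints are those of the $A$-optimal SOCP~\cite{Sag2}. They can be satisfied if and only if
\[
\range(KP_k)\subset\range M\quad\textrm{and}\quad\tr(P_kSP_k)\le2k\tau_k .
\]
Indeed, the least squares solution is $Z_{k,i}=\mu_iA_iM^\dagger KP_k$. In particular $\range K\subset\range M$ on $\cQ$. Let $s_1\ge\dots\ge s_r>0$ be the eigenvalues of $S$, with orthonormal eigenvectors $g_i$.

Suppose that $\mu\in\cD_\Psi$. Let $P_k$ project on the $g_i$ with $k^2\le i<4k^2$. These indices satisfy $s_i\le1/\varphi(k^2)$. Hence $\tr(P_kSP_k)\le2k\tau_k$ and $\tr((SP_k)^2)\le\tau_k^2$, and Lemma~\ref{lem:sdd}(ii) shows that $\mu\in\cQ$.

Conversely, let $\mu\in\cQ$. Assign each $i$ to some $k$ with $g_i^TP_kg_i\ge1/B$. By Lemma~\ref{lem:sdd}(i), $KP_kK^T\preceq\tau_kM$. Evaluating both sides at $M^\dagger Kg_i$ gives $s_i^2/B\le\tau_ks_i$, that is, $s_i\le B\tau_k$. Moreover $\tr(P_kSP_k)=\sum_is_i|P_kg_i|^2$, so the $s_i$ assigned to $k$ have sum at most $2B^2k\tau_k$.

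These $s_i$ thus form a convex combination of vectors that have at most $2Bk$ nonzero entries, all equal to $B\tau_k$. The corresponding part of $S$ has norm at most $B\tau_k\cdot2B\varphi(k)\le4B^2R(\Psi)$. Summing over $k$ gives $\Psi(S)\le4B^3R(\Psi)$.
\end{proof}

\subsection{Reduction of the lower bound to nonnegative rank}

The \emph{nonnegative rank} of a nonnegative matrix is the least number of nonnegative rank-one matrices that sum to it.

\begin{lemma}\label{lem:poly}
Let $\cQ$ have a lift of size $s$ and contain a finite family $\cM$. Let $(\ell_y)$ be affine functions that are nonnegative on $\cQ$ and at most $\Gamma$ on $\cM$. For $0<\theta<1/2$, some matrix of nonnegative rank $O(1+s\log(|\cM|/\theta))$ is entrywise within $\theta\Gamma$ of $(\ell_y(\mu))_{\mu\in\cM,\,y}$.
\end{lemma}

\begin{proof}
Choose a lifted point for each $\mu\in\cM$, and move it a fraction $\theta$ of the way towards the mean of these points. Consider one cone $\{(t,u):|u|\le t\}$ of the lift, of dimension $d$.

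If the mean lies on its boundary, then all the points lie on one ray, and we replace the cone by this ray. Otherwise, after an automorphism of the cone, the mean is $(1,0)$. The original points then have $t\le|\cM|$, so the moved points satisfy $(1+\theta/|\cM|)|u|\le t$. By the theorem of Ben-Tal and Nemirovski~\cite{BN}, between this smaller cone and $\{|u|\le t\}$ lies a projection of a polyhedral cone with $O(d\log(|\cM|/\theta))$ inequalities. We use it as the replacement.

We obtain a polyhedron that contains the moved points and projects into $\cQ$. By Farkas' lemma, each $\ell_y$ is on this polyhedron a nonnegative combination of its slacks and the constant~$1$. This factors the matrix $(1-\theta)\ell_y(\mu)+\theta\ell_y(\bar\mu)$, where $\bar\mu$ is the mean of $\cM$.
\end{proof}

\begin{proposition}\label{prop:core}
Fix $0<\varepsilon\le1/100$. Let $r$ be a large power of $4$, let $p$ be the largest power of $2$ with $p\le r^\varepsilon$, and let $m=\sqrt r/p$. For a weighing instance $(n,r)$ with $n=r^{O(1)}$, there are a family $\cM\subset\cD$ and a family $\cU$ of $n\times m$ matrices, each with at most $\exp(r^{O(1)})$ members, such that:
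\begin{itemize}
\item[(i)] $U^TCU\succeq\frac r2I_m$ for all $U\in\cU$;
\item[(ii)] the entries of $G(\mu,U):=\tr(U^TM(\mu)U)-m\sqrt r\,p^{10}$ are at most $r^{O(1)}$;
\item[(iii)] every nonnegative matrix that is entrywise within $\exp(-r^2)$ of $G$ has nonnegative rank at least $2^{p^{1/3}}$.
\end{itemize}
The implied constants depend only on $\varepsilon$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:norm}(ii)]
Round the maximizer in $R(\Psi)$ down to a power of two, $k$. Then
\[
k\ge\frac{k\,\varphi(k)}{\varphi(k^2)}\ge\frac{R(\Psi)}4\ge\frac{\rho\,r^\gamma}4 .
\]
Apply Proposition~\ref{prop:core} with $k^2$ in place of $r$ and $\varepsilon=\min(\gamma/12,1/100)$, so that $m=k/p$. For a suitable $c$, its instance embeds in the instance $(n,r)$: its objects of interest become the objects $1,\dots,k^2$, and its other objects get indices larger than $r$. Extend the vectors $\mu$ and the matrices $U$ by zeros.

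Let $\mu_0$ give the weight $r$ to the individual weighing of each of the objects $k^2+1,\dots,r$. Then $U^TM(\mu_0)U=0$. For $\mu\in\cM$, relation~\eqref{eq:schur} gives $S(\mu+\mu_0)\preceq\operatorname{diag}(I_{k^2},r^{-1}I)$, a matrix of norm at most $2\varphi(k^2)$. If $\cQ$ is a $\rho$-formulation of size $s$, it follows that
\[
\cQ':=\{\mu:\ 2\varphi(k^2)(\mu+\mu_0)\in\cQ\}
\]
contains $\cM$. This set also has a lift of size $s$.

Let $\mu'\in\cQ$, let $s_1,\dots,s_m$ be the largest eigenvalues of $S=S(\mu')$, and let $\bar s$ be their mean. Convexity and symmetry give $\bar s\,\varphi(m)\le\Psi(S)\le\rho$. By~\eqref{eq:schur} we have $M(\mu')\succeq KS^{-1}K^T$. Together with (i), this yields
\[
\tr(U^TM(\mu')U)\ge\frac{k^2}2\sum_{i\le m}\frac1{s_i}\ge\frac{k^2m}{2\bar s}\ge\frac{k^2m\,\varphi(m)}{2\rho}.
\]
Since $\varphi(m)\ge\varphi(k)/p$ and $p\le r^{\gamma/12}$, every $\mu\in\cQ'$ satisfies
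\[
\tr(U^TM(\mu)U)\ge\frac{mk}{4\rho p}\cdot\frac{k\,\varphi(k)}{\varphi(k^2)}\ge\frac{mk\,r^\gamma}{16p}\ge mk\,p^{10}.
\]
So the functions $G(\cdot,U)$ are nonnegative on $\cQ'$. Lemma~\ref{lem:poly} with $\theta=\exp(-r^3)$, combined with (ii) and (iii), gives $(1+s)\,r^{O(1)}\ge2^{p^{1/3}}$. Finally, $p\ge k^{2\varepsilon}/2$ is at least a fixed power of $r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

The idea is as follows. A random sign matrix $W$ has small norm, so $Wy=v$ forces $|y|$ to be large. We construct random solutions $y$ of this system in which a few coordinates reveal very little about $(W,v)$. A signed mixture of them still looks like a probability distribution to local tests, but it gives $y$ only about $\sqrt r$ nonzero coordinates on average, instead of about $r$. There is room to do this for $m$ vectors $v$ at once. We then hide the coordinates in large tables, so that a small nonnegative factorization can only perform local tests.

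\paragraph{Parameters}
From now on $r$ is large, and implied constants depend only on $\varepsilon$. Set
\[
L=\lceil8/\varepsilon\rceil,\qquad N=rp^{12},\qquad J=[L]\times[N],\qquad D=2\lfloor\sqrt p/2\rfloor .
\]
A quantity is \emph{negligible}, written $\negl$, if its absolute value is at most $r^{O(D)}e^{-p}$. This property survives multiplication by $r^{O(D)}$, and it implies the bound $e^{-p/2}$.

Let $W\in\{\pm1\}^{r\times J}$ and $V\in\{\pm1\}^{r\times m}$ be independent and uniform, and let $w_j$ be the columns of $W$. We recall~\cite[Theorem~4.6.1]{Ver} that a uniform $d\times d'$ sign matrix $Z$ with $d\le d'$ satisfies
\begin{equation}\label{eq:rm}
\|ZZ^T/d'-I\|=O(\sqrt{d/d'})\quad\textrm{with probability at least }1-2e^{-d}.
\end{equation}
Call $W$ \emph{admissible} if $\|W\|^2\le2|J|$, and $V$ admissible if $V^TV\succeq\frac r2I$. By~\eqref{eq:rm}, the event $\mathrm{adm}$ that both are admissible has probability at least $1/2$.

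\paragraph{A sparse linear system}
We introduce \emph{visible} variables $v_{i,a},\bar v_{i,a}$ and \emph{hidden} variables $y_{j,a},\bar y_{j,a}$, for $i\in[r]$, $j\in J$ and $a\in[m]$. With $\bar v_{i,0}=\bar y_{j,0}=0$, they are linked by the equations
\[
\bar v_{i,a}=\bar v_{i,a-1}+v_{i,a},\qquad\bar y_{j,a}=\bar y_{j,a-1}+y_{j,a}.
\]
For each pair $(i,a)$, list the $\nu=|J|+1$ terms $v_{i,a}$ and $-W_{ij}y_{j,a}$ $(j\in J)$ as $d_1,\dots,d_\nu$. The \emph{grid} $(i,a)$ has further hidden variables $F_{k,s}$ $(k\in[\nu],\,s\in[D+1])$ and $E_{k,s}$ $(k\in[\nu],\,s\in[D])$, and the equations
\begin{equation}\label{eq:grid}
F_{k,s}-F_{k-1,s}=E_{k,s}-E_{k,s-1}\qquad(k\in[\nu],\ s\in[D+1]),
\end{equation}
where $F_{0,s}=E_{k,0}=0$ and $E_{k,D+1}=d_k$. We call the variables $F_{\nu,s}$ \emph{outflows}. The sum of the equations~\eqref{eq:grid} reads $\sum_sF_{\nu,s}=v_{i,a}-\sum_jW_{ij}y_{j,a}$.

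Let $H$ be the set of hidden variables and $n_e$ the number of equations. For an assignment $u$ of real values to all variables, define
\[
q_W(u)=6|J|\sum_j\bar y_{j,m}^2+3m(D+1)\sum(\textrm{outflow})^2+3rn_e\sum(\textrm{residual})^2,
\]
where the last two sums run over all outflows and all equations. The difference $\bar v_{i,m}-\sum_jW_{ij}\bar y_{j,m}$ equals a sum of $m(D+1)$ outflows plus a signed sum of distinct residuals. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dom}
q_W(u)\ge\sum_i\bar v_{i,m}^2\qquad\textrm{whenever $W$ is admissible.}
\end{equation}
Each linear form that is squared in $q_W$ has at most four variables, with coefficients $\pm1$.

Given $V$ and a family $z=(z_h)_{h\in H}$ of vectors of $\R^m$, define assignments $u^1,\dots,u^m$ as follows. In $u^a$, the hidden variable $h$ equals the $a$th coordinate of $z_h$, and
\[
v_{i,a'}=V_{ia}\one(a'=a),\qquad\bar v_{i,a'}=V_{ia}\one(a'\ge a).
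\]
Put $\operatorname{cost}(W,V,z)=\sum_aq_W(u^a)$. The following lemma is the heart of the proof; it is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:pseudo}
There are a set $\Omega$ of $r^{O(1)}$ vectors of $\R^m$, with entries bounded by $r^9$, and signed measures $P_{W,V}$ on $\Omega^H$, of total mass $1$ and total variation at most $\exp(r^{3/2})$, such that:
\begin{itemize}
\item[(i)] for all $Q\subset H$ with $|Q|\le D$, all $\zeta\in\Omega^Q$ and all functions $\alpha,\beta$ with values in $[0,1]$,
\[
\E\big[\alpha(W)\,\beta(V)\,P_{W,V}(z_Q=\zeta)\big]\ge-\negl;
\]
\item[(ii)] $\E\big[\one_{\mathrm{adm}}\int\operatorname{cost}\,dP_{W,V}\big]\le25L\,m\sqrt r\,p^9$.
\end{itemize}
\end{lemma}

By repeating an element, with mass zero on its new copies, we make $|\Omega|$ a power of two. For \emph{pointers} $x\in[T]^H$ and a \emph{table} $Y\in\Omega^{H\times[T]}$, write $Y_x=(Y_{h,x_h})_{h\in H}$. The second lemma is proved in Appendix~\ref{app:B}.

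\begin{lemma}\label{lem:lift}
For some $T=r^{O(1)}$, there is a linear functional $\cL$ on the functions of $(W,x,V,Y)$ such that:
\begin{itemize}
\item[(i)] $\cL(g(W,V,Y_x))=\E\int g(W,V,z)\,dP_{W,V}(z)$ whenever $g$ depends on at most $D$ of the $z_h$;
\item[(ii)] $|\cL(F)|\le\exp(r^2)\max|F|$ for every $F$;
\item[(iii)] $\cL(\alpha(W,x)\,\beta(V,Y))\ge-2^{-D}$ for all $\alpha,\beta$ with values in $[0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
The objects are the visible variables and the cells of $H\times[T]$. The objects of interest are the $\bar v_{i,m}$.

For an admissible $W$ and pointers $x$, replace each hidden variable $h$ in $q_W$ by the cell $(h,x_h)$. The resulting quadratic form has the matrix $M(\mu_{W,x})$ for some $\mu_{W,x}\ge0$, and $\mu_{W,x}\in\cD$ by~\eqref{eq:dom}. These vectors form $\cM$.

For an admissible $V$ and a table $Y$, let $U_{V,Y}$ have the row $Y_{h,\tau}$ at the cell $(h,\tau)$. Its row at a visible variable lists the values of that variable in $u^1,\dots,u^m$. These matrices form $\cU$. We have $K^TU_{V,Y}=V$ and
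\[
G(\mu_{W,x},U_{V,Y})=\operatorname{cost}(W,V,Y_x)-m\sqrt r\,p^{10},
\]
which proves (i) and (ii).

Extend all matrices by zero outside the event $\mathrm{adm}$. The cost is a sum of terms that involve at most four of the $z_h$. Hence Lemmas~\ref{lem:pseudo}(ii) and~\ref{lem:lift}(i) give
\[
\cL(G)\le m\sqrt r\,(25Lp^9-p^{10}/2)\le-2 .
\]
If $G'$ is within $\exp(-r^2)$ of $G$, then $\cL(G')\le-1$ by Lemma~\ref{lem:lift}(ii). Suppose that $G'$ is a sum of $s$ nonnegative rank-one matrices. Each of them has entries at most $r^{O(1)}$, so $\cL(G')\ge-s\,r^{O(1)}2^{-D}$ by Lemma~\ref{lem:lift}(iii). Therefore $s\ge2^Dr^{-O(1)}\ge2^{p^{1/3}}$.
\end{proof}

\appendix
\numberwithin{equation}{section}

\section{Proof of Lemma~\ref{lem:pseudo}}\label{app:A}

We first define the measures, then prove two estimates on the rounding procedure that they use, and finally verify the two properties.

\subsection{The signed measures}

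Let $\pi=p/\sqrt r=1/m$, and consider the signed measure
\[
\lambda=\pi\,\delta_{p^{-2}}+(1-\pi)\sum_{i=1}^L(-1)^{i-1}\binom Li\delta_{ip^{-3}} .
\]
It is supported in $[p^{-3},p^{-2}]$ and has total variation at most $2^L$. The alternating sum has mass $1$. Its moments of order $1,\dots,L-1$ vanish, and its moment of order $k\ge L$ has absolute value at most $(2L/p)^Lp^{-2k}$. Hence the moments $\lambda_k$ of $\lambda$ satisfy
\begin{equation}\label{eq:mom}
\lambda_0=1,\qquad\tfrac12\pi p^{-2k}\le\lambda_k\le2\pi p^{-2k}\quad(k\ge1).
\end{equation}

We call the elements of $[m]$ \emph{colours} and the elements of $J$ \emph{columns}. The first coordinate $t$ of a column is its \emph{level}. Put $h_t=p^{-t-6}/\sqrt r$. The measure $P_{W,V}$ is built in three steps, of which only the first is signed.

\medskip\noindent\emph{Step 1: colouring.}
Take $(f_1,\dots,f_m)$ with law $\lambda^{\otimes m}$, and set $f_0=1-\sum_af_a$. Give the colouring $\chi:J\to\{0,\dots,m\}$ the weight $\prod_jf_{\chi(j)}$.

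\medskip\noindent\emph{Step 2: rounding.}
Treat the colours $a\in[m]$ independently. Let $e_0^a$ be the $a$th column of $V$. For $t=1,\dots,L$ and for each column $j$ of level $t$ and colour $a$, let $\xi_j$ be the number
\[
\frac{w_j^Te^a_{t-1}}{f_aNh_t}\quad\textrm{clipped to the interval }[-1/p,1/p].
\]
Choose independently $y_j=\pm h_t$ with probabilities $(1\pm\xi_j)/2$. Then set $e_t^a=e_{t-1}^a-\sum_jy_jw_j$, the sum being over these columns.

In the assignment $u^a$, set $y_{j,a'}=y_j$ if $\chi(j)=a=a'$, and $y_{j,a'}=0$ otherwise. The $\bar y_{j,a'}$ are the partial sums of these values.

\medskip\noindent\emph{Step 3: masking.}
In $u^a$, the grids $(i,a')$ with $a'\ne a$ are zero. In the grid $(i,a)$, set
\[
F_{k,s}=\psi_{k,s}-\psi_{k,s-1},\qquad E_{k,s}=\psi_{k,s}-\psi_{k-1,s},
\]
where $\psi_{0,s}=\psi_{k,0}=0$ and $\psi_{k,D+1}=d_1+\dots+d_k$. The other $\psi_{k,s}$, called \emph{masks}, are independent elements of $h_L\mathbb Z$. Their probabilities are proportional to $\exp(-|\psi|/r^7)$ if $k<\nu$, and to $\exp(-r^3|\psi|)$ if $k=\nu$. All equations now hold, and $\psi_{\nu,D+1}$ is the $i$th coordinate of $e_L^a$.

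\medskip
Each vector $z_h=(u_h^1,\dots,u_h^m)$ has at most one nonzero coordinate, which lies in $h_L\mathbb Z$. Let $\Omega$ be the set of such vectors with entries bounded by $r^9$, and replace any $z_h\notin\Omega$ by $0$. Only grid variables can be affected. This defines $P_{W,V}$. Its mass is $1$, and its total variation is at most $2^{Lm}(1+2m)^{|J|}\le\exp(r^{3/2})$.

\subsection{Two estimates}

The \emph{data of colour $a$} are $f_a$, $e_0^a$, the set $\chi^{-1}(a)$, and the $w_j$ and $y_j$ on that set. Let $\cA$ be a set of at most $2D$ colours, and fix $f$ in the support of $\lambda^{\otimes m}$. If we merge $0$ and all colours outside $\cA$, the merged colour has weight $1-\sum_{a\in\cA}f_a\ge0$. So the data of the colours in $\cA$ follow a true probability distribution, which depends on $f$ only through $(f_a)_{a\in\cA}$.

A \emph{prescribed experiment} is the following variant of this distribution, with $W$ and $V$ uniform. The columns of a set $J_0$, with $|J_0|\le D$, receive prescribed colours in $\cA$. For some of them, the sign $s_j$ of $y_j$ is also imposed instead of being drawn. Everything else is unchanged. We write $\E^*$ for the expectation. Given $(W,\chi)$, the colours evolve independently.

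For a random vector $g$, let $[g]=\sup_{|\theta|=1}\|\theta^Tg\|_{L^p}$. A uniform sign vector has $[g]\le\sqrt p$ by Khintchine's inequality. For independent vectors $g_1,\dots,g_k$ and a fixed tensor $\Theta$,
\begin{equation}\label{eq:multi}
\|\langle\Theta,g_1\otimes\dots\otimes g_k\rangle\|_{L^p}\le\|\Theta\|_F\prod_i[g_i].
\end{equation}
To see this, integrate over $g_1$, apply the triangle inequality in $L^{p/2}$ to the resulting sum of squares, and use induction. Also, with $p'=p/(p-1)$, a function $\beta$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:dual}
\|\beta\|_{L^{p'}}\le(\E\beta)^{1-1/p}\le3(\E\beta+e^{-p}).
\end{equation}

Let $\tilde e_t^a=e_t^a$ if no clipping has occurred in colour $a$ at the levels $1,\dots,t$, and $\tilde e_t^a=0$ otherwise.

\begin{lemma}\label{lem:round}
In a prescribed experiment, there is an event $\mathcal R$ of probability $1-\negl$, determined by $\chi$ and $(w_j)_{j\notin J_0}$, on which, conditionally on $(W,\chi)$,
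\[
[\tilde e_t^a]\le\sqrt p\;p^{-t}\qquad(a\in\cA,\ 0\le t\le L).
\]
Moreover, with probability $1-\negl$, no clipping occurs and $\|e_L^a\|_\infty\le r^{-6}$ for all $a\in\cA$.
\end{lemma}

\begin{proof}
Fix $a$ and $t$. Let $J'$ be the set of columns outside $J_0$ of colour $a$ and level $t$, let $W'$ be the corresponding submatrix of $W$, and let $n'=f_aN\in[rp^9,rp^{10}]$. By Chernoff's bound, $|J'|=n'(1+O(p^{-2}))$ with probability $1-\negl$. Together with~\eqref{eq:rm}, this shows that
\[
\|I-W'W'^T/n'\|\le1/(2p)
\]
with probability $1-\negl$. Let $\mathcal R$ be the event that this inequality holds for all $a$ and $t$.

The bound on $[\tilde e_t^a]$ holds for $t=0$. If there is no clipping up to level $t\ge1$, then
\[
\tilde e_t^a=(I-W'W'^T/n')\,\tilde e_{t-1}^a-\sum_{j\in J'}(y_j-h_t\xi_j)w_j-e',\qquad|e'|\le Dh_t\sqrt r=Dp^{-t-6},
\]
where $e'$ comes from the columns in $J_0$. Otherwise $\tilde e_t^a=0$. Given the earlier levels, the variables $y_j-h_t\xi_j$ are independent, centred and bounded by $2h_t$. By Hoeffding's inequality, the sum over $J'$ therefore has $[\,\cdot\,]$-norm $O(\sqrt p\,h_t\|W'\|)=O(\sqrt p\,p^{-t-1})$ on $\mathcal R$. By induction,
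\[
[\tilde e_t^a]\le\sqrt p\,p^{-t}\big(\tfrac12+O(1/p)\big)\le\sqrt p\,p^{-t}.
\]
In particular,
\begin{equation}\label{eq:g}
\big[\tilde e^a_{t-1}/(f_aNh_t)\big]\le p^{-3/2}r^{-1/2}.
\end{equation}
Since $|w_j|=\sqrt r$, Markov's inequality bounds by $p^{-p/2}$ the probability that a given column is clipped while no clipping occurred at an earlier level of its colour. Likewise, a coordinate of $\tilde e_L^a$ exceeds $p^{1-L}\le r^{-6}$ in absolute value with probability at most $p^{-p/2}$. A union bound completes the proof.
\end{proof}

The next lemma shows that every colour whose observed signs interact with $(W,V)$ contributes a factor smaller than $r^{-1/2}$.

\begin{lemma}\label{lem:key}
In a prescribed experiment, let $\theta_a$ be a function of the data of colour $a$ with $|\theta_a|\le1/r$, and let
\[
\Delta_a=(1+\theta_a)\prod_j(1+s_j\xi_j)-1,
\]
where $j$ runs over the columns of colour $a$ whose sign is imposed. For $\emptyset\ne\cB\subset\cA$ and $\alpha,\beta$ with values in $[0,1]$,
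\[
\Big|\E^*\Big[\alpha(W)\beta(V)\prod_{a\in\cB}\Delta_a\Big]\Big|\le9\Big(\frac{4D}{p\sqrt r}\Big)^{|\cB|}\E\alpha\,\E\beta+\negl .
\]
\end{lemma}

\begin{proof}
Order the columns by nondecreasing level, and write
\[
\Delta_a=\sum_js_j\xi_j\prod_{j'<j}(1+s_{j'}\xi_{j'})+\theta_a\prod_j(1+s_j\xi_j).
\]
All the products are at most $(1+1/p)^D\le2$. Expand $\prod_{a\in\cB}\Delta_a$ accordingly. Each term has the form $\Phi\prod_{a\in\cB'}\xi_{j_a}$, where $\cB'\subset\cB$, the column $j_a$ has colour $a$, and
\[
|\Phi|\le\Phi_0:=2^{|\cB|}r^{-|\cB\setminus\cB'|}.
\]
Let $t$ be the level of $j_a$, and put $g_a=\tilde e^a_{t-1}/(f_aNh_t)$. By Lemma~\ref{lem:round}, we make a negligible error if we replace $\xi_{j_a}$ by $w_{j_a}^Tg_a$ and restrict to $\mathcal R$. The expectation of $\alpha\beta$ times our term then becomes
\[
\E^*\Big[\one_{\mathcal R}\,\alpha(W)\Big\langle\Theta,\bigotimes_{a\in\cB'}w_{j_a}\Big\rangle\Big],\qquad\textrm{where}\quad\Theta=\E^*\Big[\beta(V)\,\Phi\bigotimes_{a\in\cB'}g_a\ \Big|\ W,\chi\Big].
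\]

The tensor $\Theta$ does not depend on the vectors $w_{j_a}$, $a\in\cB'$. Indeed, $g_a$ and the factors of $\Phi$ of colour $a$ involve only earlier levels and other columns of the same level. The factors of the other colours involve no column of colour $a$. The event $\mathcal R$ does not depend on these vectors either.

On $\mathcal R$, pair $\Theta$ with an arbitrary tensor of norm one. H\"older's inequality, \eqref{eq:multi} and~\eqref{eq:g} give
\[
\|\Theta\|_F\le\Phi_0\,\|\beta\|_{L^{p'}}\,(p^{-3/2}r^{-1/2})^{|\cB'|}.
\]
We apply H\"older's inequality and~\eqref{eq:multi} once more, now to the independent sign vectors $w_{j_a}$. This bounds the expectation in absolute value by
\[
\Phi_0\,\|\alpha\|_{L^{p'}}\|\beta\|_{L^{p'}}\,(p\sqrt r)^{-|\cB'|}.
\]
The sum of these bounds over all terms is at most $\|\alpha\|_{L^{p'}}\|\beta\|_{L^{p'}}\big(2D/(p\sqrt r)+2/r\big)^{|\cB|}$. We conclude with~\eqref{eq:dual}.
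\end{proof}

\subsection{Verification of the two properties}

\begin{proof}[Proof of Lemma~\ref{lem:pseudo}(ii)]
Fix $a$. For every $(W,V)$, the integral of the first sum in $q_W(u^a)$ equals
\[
6|J|\,\lambda_1N\sum_th_t^2\le6LN^2\cdot\frac2{p\sqrt r}\cdot\frac2{p^{14}r}=24L\sqrt r\,p^9 .
\]
The two other sums depend only on the data and the masks of colour $a$, and they are at most $r^{O(1)}$. Fix $f_a$. With probability $1-\negl$, we have $\|e_L^a\|_\infty\le r^{-6}$, the masks with $k<\nu$ are bounded by $r^8$, and those with $k=\nu$ are bounded by $r^{-2}$. In that case no value is replaced by $0$, all residuals vanish, and the outflows contribute at most $1$. After integration over $f_a$, these two sums thus contribute at most $2^{L+1}$. It remains to sum over $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pseudo}(i)]
\emph{Removing the masks.}
Consider a grid that meets $Q$. As $|Q|\le D$, there is $s_0\in[D+1]$ such that none of its variables $F_{k,s_0}$ lies in $Q$. Put
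\[
\psi'_{k,s}=\psi_{k,s}-(d_1+\dots+d_k)\one(s\ge s_0),
\]
so that $\psi'_{k,D+1}=0$. The variables of this grid that lie in $Q$ are given by
\[
F_{k,s}=\psi'_{k,s}-\psi'_{k,s-1},\qquad E_{k,s}=\psi'_{k,s}-\psi'_{k-1,s}+d_k\one(s\ge s_0).
\]
We have $\nu\le r^2$, and all partial sums of the $d_k$ are bounded by $r$. If $\|e_L^a\|_\infty\le r^{-6}$, the laws of the shifted masks and of the original masks therefore agree pointwise within a factor $\exp(\pm2Dr^{-3})$. If the shifted masks had exactly the original law, each variable of $Q$ in the grid would involve at most one of the $d_k$.

Let $\cA_0$ be the set of colours whose grids meet $Q$. We conclude that, given $(W,V)$ and the outcome of Steps~1 and~2, the probability of $z_Q=\zeta$ equals
\begin{equation}\label{eq:sim}
\Gamma\prod_{a\in\cA_0}(1+\theta_a)+\mathrm{err},
\end{equation}
with the following properties:
\begin{itemize}
\item $\Gamma\in[0,1]$ is determined by at most $D$ fixed entries of $W$, at most $D$ fixed entries of $V$, and the colours and signs of at most $D$ fixed columns;
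\item $\theta_a$ is a function of the data of colour $a$, with $|\theta_a|\le1/r$; we set it to $0$ when $\|e_L^a\|_\infty>r^{-6}$ or $a\notin\cA_0$;
\item $\mathrm{err}$ is determined by the arguments of $\Gamma$ and the data of the colours in $\cA_0$; it is bounded by $2$, and it vanishes unless $\|e_L^a\|_\infty>r^{-6}$ for some $a\in\cA_0$.
\end{itemize}

Split according to the $r^{O(D)}$ values of the arguments of $\Gamma$, and absorb the conditions on $W$ and $V$ in $\alpha$ and $\beta$. The condition that remains is an event $\mathcal E$ of the following form: the columns of a set $J_1$ have given colours in $[m]$ and given signs $s_j$, and the columns of a set $J_2$ have colour $0$. Here $|J_1|+|J_2|\le D$.

\medskip\noindent\emph{Expansion into prescribed experiments.}
For $j\in J_2$, write $\one(\chi(j)=0)=1-\sum_a\one(\chi(j)=a)$. The terms of the product over $J_2$ are indexed by the maps $\kappa:J_2\to\{0,\dots,m\}$, where $\kappa(j)=0$ selects the term $1$. There are $r^{O(D)}$ terms. Each involves at most $2D$ colours, so the other $f_a$ integrate to $1$. By Lemma~\ref{lem:round}, the contribution of $\mathrm{err}$ is therefore negligible.

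It remains to show that the integral of $\alpha\beta\,\one_{\mathcal E}\prod_a(1+\theta_a)$ is at least $-\negl$. Let $\cA_1$ consist of $\cA_0$ and the colours of $J_1$. Let $k_a(\kappa)$ be the number of columns to which $J_1$ and $\kappa$ prescribe the colour $a$. Imposing the sign $s_j$ produces the factor $(1+s_j\xi_j)/2$, so the integral equals $2^{-|J_1|}$ times
\begin{equation}\label{eq:exp}
\sum_\kappa(-1)^{|\{j:\kappa(j)\ne0\}|}\sum_{\cB\subset\cA_1}\ \int\prod_{a\in[m]}f_a^{k_a(\kappa)}\ \E^*\Big[\alpha\beta\prod_{a\in\cB}\Delta_a\Big]\,d\lambda^{\otimes m}(f).
\end{equation}

Put $\Lambda_\kappa=\prod_a\lambda_{k_a(\kappa)}>0$. The term $(\kappa,\cB)=(0,\emptyset)$ equals $\Lambda_0\,\E\alpha\,\E\beta$. In a general term, the expectation depends on $f$ only through $(f_a)_{a\in\cB}$. Each colour outside $\cB$ thus contributes exactly $\lambda_{k_a(\kappa)}$.

For the colours in $\cB$, we use Lemma~\ref{lem:key}, the bound $f_a\le p^{-2}$ and the total variation of $\lambda$. As $D/p\to0$, each of them contributes at most $r^{-1/2}p^{-2k_a(\kappa)}$, and by~\eqref{eq:mom} this is at most $(2/p)\lambda_{k_a(\kappa)}$. Hence the term $(\kappa,\cB)$ has absolute value at most
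\[
(2/p)^{|\cB|}\Lambda_\kappa\,\E\alpha\,\E\beta+\negl .
\]

To sum these bounds, choose the values $\kappa(j)$ one at a time. At most $D$ colours already have a positive exponent, and choosing one of them multiplies $\Lambda_\kappa$ by at most $4p^{-2}$. Choosing any other colour multiplies it by at most $2\pi p^{-2}$. Since $m\pi=1$ and $D\le\sqrt p$,
\[
\sum_{\kappa,\cB}(2/p)^{|\cB|}\Lambda_\kappa\le\Big(1+\frac2p\Big)^{2D}\Big(1+\frac{4D+2}{p^2}\Big)^D\Lambda_0\le2\Lambda_0 .
\]
So the term $(0,\emptyset)$ dominates all the others together, up to a negligible error, and~\eqref{eq:exp} is at least $-\negl$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lift}}\label{app:B}

We adapt the method of~\cite{GLMWZ,KMR}. The difference is that positivity is available only after averaging against product functions of $(W,V)$.

Identify $\Omega$ with a power of $\mathbb Z/2\mathbb Z$. Put $Z=|H|\,|\Omega|\ge r$ and $T=Z^{20}$. The \emph{support} of a character $\sigma$ of $\Omega^H$ is the set of $h$ on which it depends. At most $Z^k$ characters have a support of size $k$. With $x$ and $Y$ uniform, define
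\[
\cL(F)=\sum_{|\operatorname{supp}\sigma|\le D}\E\Big[F(W,x,V,Y)\ \sigma(Y_x)\int\sigma\,dP_{W,V}\Big].
\]
Since $Y_x$ is uniform, (i) is Fourier inversion. The sum has at most $2Z^D$ terms, so (ii) follows from the bound on the total variation. We now prove (iii).

\paragraph{Monotonicity}
Write $\langle a,b;g\rangle=\E[a(W)\,b(V)\int g\,dP_{W,V}]$, and note that $\langle a,b;1\rangle=\E a\,\E b$. Suppose that $|a|\le a'$, $|b|\le b'$ and $|g|\le g'$, that all these functions are bounded by $r^{O(D)}$, and that $g$ and $g'$ depend on the same $D$ of the $z_h$. Then
\begin{equation}\label{eq:mono}
|\langle a,b;g\rangle|\le\langle a',b';g'\rangle+\negl .
\end{equation}
Indeed, $a'b'g'\pm abg$ is the average of four of the products $(a'\pm a)(b'\pm b)(g'\pm g)$. Their factors are nonnegative, so Lemma~\ref{lem:pseudo}(i) applies to each of them.

\paragraph{Decomposition of $\alpha$}
Fix $W$, and repeat the following as long as $\E_x\alpha>Z^{-2D}$. Choose $Q\subset H$ and $\xi\in[T]^Q$ that maximize $Z^{-4|Q|}\,\E_x[\alpha\mid x_Q=\xi]$, and subtract from $\alpha$ the piece $\alpha_{Q,\xi}=\alpha\one(x_Q=\xi)$. Comparison with $Q=\emptyset$ shows that $|Q|<D/2$, and no pair $(Q,\xi)$ is chosen twice. Setting the unchosen pieces to zero, we obtain for all $W$
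\[
\alpha=\alpha_0+\sum_{Q,\xi}\alpha_{Q,\xi},\qquad\E_x\alpha_0\le Z^{-2D},
\]
with $r^{O(D)}$ pieces.

For a piece $\alpha'$, a set $R\subset H$ and $\eta\in[T]^R$, let $a(W)=\E_x\alpha'$ and $a_\eta(W)=\E_x[\alpha'\one(x_R=\eta)]$. For $\alpha'=\alpha_{Q,\xi}$, maximality gives
\begin{equation}\label{eq:dense}
a_\eta\le(Z^4/T)^{|R|}\,a\qquad\textrm{whenever }R\cap Q=\emptyset .
\end{equation}
For a character $\sigma$ with support $R$, let $\hat\beta(\sigma,\eta)=\E_Y[\beta(V,Y)\,\sigma(Y_\eta)]$. This is a Fourier coefficient of $\beta(V,\cdot)$, and distinct pairs $(\sigma,\eta)$ give distinct characters of the table. The contribution of $\sigma$ to $\cL(\alpha'\beta)$ is $\sum_\eta\langle a_\eta,\hat\beta(\sigma,\eta);\sigma\rangle$. In particular, \eqref{eq:mono} gives
\[
|\cL(\alpha_0\beta)|\le2Z^D\cdot Z^{-2D}+\negl .
\]

\paragraph{The contribution of one piece}
Let $\alpha'=\alpha_{Q,\xi}$. Write $\sigma=\sigma_1\sigma_2$, where $\sigma_1$ is supported in $Q$ and $\sigma_2$ has a support $R$ of size $k$ disjoint from $Q$. For a given $k$ there are at most $(ZT)^k$ pairs $(\sigma_2,\eta)$ with $\eta\in[T]^R$.

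Suppose first that $k>D/2$. There are at most $Z^k$ choices of $\sigma_1$. By~\eqref{eq:mono}, \eqref{eq:dense}, the Cauchy--Schwarz inequality and Parseval's identity, these characters contribute in absolute value at most
\[
(Z^4/T)^k(Z^2T)^{k/2}\,\E a+\negl=Z^{-5k}\,\E a+\negl .
\]

Suppose now that $k\le D/2$. Then every $\sigma_1$ occurs in $\cL$, and
\[
\sum_{\sigma_1}\sigma_1(Y_\xi)\sigma_1(z)=|\Omega|^{|Q|}\one(Y_\xi=z_Q).
\]
For $\zeta\in\Omega^Q$, let $\beta_\zeta$ be $\beta$ with the cells $(h,\xi_h)$ set to $\zeta_h$. Put $b_\zeta=\E_Y\beta_\zeta$ and $\one_\zeta=\one(z_Q=\zeta)$. The total contribution of all $k\le D/2$ is
\begin{equation}\label{eq:low}
\sum_\zeta\Big(\langle a,b_\zeta;\one_\zeta\rangle+\sum_{k=1}^{D/2}\sum_{\sigma_2,\eta}\langle a_\eta,\hat\beta_\zeta(\sigma_2,\eta);\sigma_2\one_\zeta\rangle\Big).
\end{equation}
By hypercontractivity~\cite[Theorem~10.21]{OD}, a sum $f$ of functions that each depend on at most $k$ cells satisfies $\|f\|_{L^p}\le(p|\Omega|)^{k/2}\|f\|_{L^2}$. By duality and~\eqref{eq:dual}, for each $k$ and each $V$,
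\[
\Big(\sum_{\sigma_2,\eta}\hat\beta_\zeta(\sigma_2,\eta)^2\Big)^{1/2}\le3Z^k(b_\zeta+e^{-p}).
\]
Consequently,
\[
\sum_{k\ge1}(Z^4/T)^k\sum_{\sigma_2,\eta}|\hat\beta_\zeta(\sigma_2,\eta)|\le3\sum_{k\ge1}Z^{-4k}(b_\zeta+e^{-p})\le b_\zeta+e^{-p}.
\]
By~\eqref{eq:mono} and~\eqref{eq:dense}, the double sum inside~\eqref{eq:low} has absolute value at most $\langle a,b_\zeta;\one_\zeta\rangle+\negl$. Hence~\eqref{eq:low} is at least $-\negl$.

Finally, the numbers $\E a$ of all the pieces sum to at most $1$. We obtain
\[
\cL(\alpha\beta)\ge-2Z^{-D}-\sum_{k>D/2}Z^{-5k}-\negl\ge-2^{-D},
\]
which is (iii).\qed

\end{document}
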